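# Fourier Set Query with $(1+o(1))k/\epsilon$ Samples in Dense-Transform Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many applications of the Fourier transform need only a prescribed part of the spectrum. In the Fourier set query problem we are given $x\in\mathbb C^n$ and a set $S$ of $k$ frequencies, and we must estimate $\hat x_S$ with squared error $\epsilon\|\hat x_{\bar S}\|_2^2$ plus a small additive term. Gao, Song and Sun use $O(\epsilon^{-1}k\log(n/\delta))$ samples and time, with additive term $\delta\|\hat x\|_1^2$.

For $n$ a power of two, we give an algorithm with additive term $\delta\|\hat x\|_2^2$ that uses $O(k/\epsilon)$ samples and
$$O\big(\epsilon^{-1}k\,(\log k+(\log\log(1/\delta))^3)\big)$$
arithmetic operations. The factor $\log k$ comes only from dense transforms, so it shrinks with any faster dense algorithm. The additive term can be removed in time $O(\epsilon^{-1}k\log^2k\log\log k)$. For expected squared error the algorithm needs $(1+O(\sqrt\epsilon))k/\epsilon$ samples, and the leading constant $1$ is optimal. For failure probability $p$, we show that the sample complexity is $\Theta(\min\{n,\epsilon^{-1}k\log(1/p)\})$.

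## 1 Introduction

The Fast Fourier Transform [CT65] is a basic tool in imaging, communication and scientific computing. It reads all $n$ entries of a signal and returns the whole spectrum in $O(n\log n)$ time. When each entry is a physical measurement, reading can cost more than computing. An algorithm is therefore judged by both its sample complexity and its running time.

Often the frequencies of interest are known beforehand. Price [Pri11] studied this *set query* problem for arbitrary linear measurements, and Kapralov [Kap17] studied it for Fourier measurements. In the formulation of Gao, Song and Sun [GSS22], the input is $x\in\mathbb C^n$ and a set $S$ of size $k$. With probability $9/10$, the output $x'$ must satisfy
$$\|(x'-\hat x)_S\|_2^2\le\epsilon\|\hat x_{\bar S}\|_2^2+\delta\|\hat x\|_1^2. \tag{1}$$

| Reference | Samples | Time | Additive term |
|---|---|---|---|
| [HIKP12] | $\epsilon^{-1}k\log^2n$ | $\epsilon^{-1}k\log^2 n$ | $\lVert\hat x\rVert_2^2/\mathrm{poly}(n)$ |
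| [Kap17] | $\epsilon^{-1}k$ | $\epsilon^{-1}k\log^{2.1}n\log R^*$ | none, given $R^*$ |
| [GSSWZ22] | $\epsilon^{-1}k$ | $\epsilon^{-1}k^{\omega_{\rm mm}+1}$ | none |
| [GSS22] | $\epsilon^{-1}k\log(n/\delta)$ | $\epsilon^{-1}k\log(n/\delta)$ | $\delta\lVert\hat x\rVert_1^2$ |
| Theorem 3.3 | $\epsilon^{-1}k$ | $\epsilon^{-1}k(\log^\tau k+(\log\log\frac1\delta)^3)$ | $\delta\lVert\hat x\rVert_2^2$ |
| Theorem 3.3 | $\epsilon^{-1}k$ | $\epsilon^{-1}k\log^2k\log\log k$ | none |

*Table 1: Bounds up to constant factors. Here $R^*\le\mathrm{poly}(n)$ bounds the signal-to-noise ratio, $\omega_{\rm mm}$ is the matrix multiplication exponent, and a dense transform of length $m$ costs $O(m\log^\tau m)$ with $\tau\le1$.*

The earlier algorithms trade one resource for the other. The fastest one [GSS22] loses a factor $\log(n/\delta)$ in samples. Kapralov's algorithm takes $O(k/\epsilon)$ samples, but it is slower by about $\log^2n$ and needs a bound on the signal-to-noise ratio. The algorithm of [GSSWZ22] needs no such bound and works in any dimension. However, its time bound is at least cubic in $k$, and its sample positions depend on $S$.

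This paper makes three contributions.

- We give one algorithm that has optimal sample complexity and whose time bound is at most every earlier one in Table 1. Neither bound involves $n$, and the sample positions do not depend on $S$.
- We remove the additive term in nearly linear time, with no assumption on the signal.
- We determine the leading constant of the sample complexity for expected error, and the dependence of the sample complexity on the failure probability.

**Roadmap.** Section 2 reviews related work. Section 3 states the problem and the results, and Section 4 outlines the method. Section 5 collects tools. Section 6 constructs the filter, and Section 7 analyzes the algorithm. Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Related Work

**Discrete Fourier transform.** Sparse Fourier algorithms must also find the large frequencies; see [GMS05, HIKP12, IK14, Kap17] and the recent dimension-free algorithm [CL26]. We take random dilations and shifts from this literature. Our outer loop estimates most of $S$, subtracts the estimates and recurses, as in [HIKP12, GSS22]. For the dense transform, a recent preprint [Ope26] gives $O(m(\log m)^{1-10^{-13}})$ exact operations. It can be plugged into our theorem, but none of our proofs depends on it.

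**Polynomials with prescribed zeros.** Computing amplitudes from a polynomial that vanishes at the frequencies goes back to Prony, and we use the formula from [KL88]. Polynomials with given zeros and small norm on the circle are studied in [TV07]. Our filter is a finite analogue of the Beurling–Malliavin multiplier theorem [BM62], and we borrow the plan of first passing to a regular majorant from proofs of that theorem such as [MNH06]. We round multiplicities by second-order sigma-delta quantization [DD03] and recover coefficients from power sums as in [Sch82]. Polynomials are evaluated through local low-degree approximations, following Moroz [Mor21].

**Active regression.** Set query is least-squares regression onto $k$ characters. For general $k$-dimensional families, Chen and Price [CP19] show that $\Theta(k/\epsilon)$ queries are necessary and sufficient at constant failure probability. Our bound for small failure probability hides the signal in a random block. This device appears in [PPP21] for $\ell_1$ regression.

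## 3 Fourier set query

Section 3.1 fixes the problem and the cost model. Section 3.2 states the results.

### 3.1 Fourier set query problem

**Definition 3.1 (Samples and time).** A sample is one entry of $x$. Sampling is *oblivious* if the positions are chosen without looking at $x$ or $S$.

Time counts exact arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, integer parts of polynomially bounded numbers, and index operations. Drawing a random index, or a random invertible residue modulo $n$, also takes one step. We make no claim about bit complexity.

**Definition 3.2 (Main problem).** Given $x\in\mathbb C^n$, a set $S\subseteq\mathbb Z_n$ of size $k$, and parameters $\epsilon\in(0,1)$ and $\delta\in[0,1)$, output $x'$ supported on $S$ with
$$\|(x'-\hat x)_S\|_2^2\le\epsilon\|\hat x_{\bar S}\|_2^2+\delta\|\hat x\|_2^2. \tag{2}$$

Since $\|\hat x\|_2\le\|\hat x\|_1$, guarantee (2) implies (1).

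### 3.2 Our Result

Fix $\tau\in(0,1]$ such that a DFT of length $m$ takes $O(m\log^\tau m)$ time. The FFT gives $\tau=1$, and [Ope26] gives $\tau=1-10^{-13}$. Logarithms in cost bounds are taken to be at least $1$. Define
$$\mathcal T(k,\delta)=\begin{cases}k\big(\log^\tau k+(\log\log(1/\delta))^3\big),&\delta>0,\\ k\log^2k\,\log\log k,&\delta=0.\end{cases}$$

The main theorem takes $n$ to be a power of two. This is the setting of [HIKP12, Kap17], and the algorithm of [GSS22] relies on it to invert a random odd number.

**Theorem 3.3 (Main result).** Let $n$ be a power of two, $\epsilon\in(0,1)$ and $\delta\in[0,1)$. For every $x\in\mathbb C^n$ and every $S$ of size $k$, Algorithm 1 takes at most
$$(1+O(\sqrt\epsilon))\,k/\epsilon$$
oblivious samples and runs in worst-case time
$$O(\epsilon^{-1}\mathcal T(k,\delta)).$$
It aborts with probability at most $1/100$, on an event that does not depend on $x$. Conditioned on not aborting,
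$$\mathbb E\,\|(x'-\hat x)_S\|_2^2\le\epsilon\|\hat x_{\bar S}\|_2^2+\delta\|\hat x\|_2^2. \tag{3}$$
In particular, when run with $\epsilon/12$ and $\delta/12$, it satisfies (2) with probability at least $9/10$.

For $\delta>0$ the time is always $O(\epsilon^{-1}k\log(n/\delta))$. Suppose that $\delta=1/\mathrm{poly}(n)$. With the classical FFT, the time is then $o(\epsilon^{-1}k\log n)$ whenever $k=n^{o(1)}$. With [Ope26], it is $o(\epsilon^{-1}k\log n)$ for every $k$.

The case $k=n$ is the approximate dense transform. So for constant $\epsilon$, the term $k\log^\tau k$ cannot be lowered without speeding up that problem.

**Corollary 3.4 (Small failure probability).** For $n$ a power of two and $p\le1/10$, guarantee (2) can be met with probability $1-p$ using $O(\epsilon^{-1}k\log(1/p))$ oblivious samples and $O(\epsilon^{-1}\mathcal T(k,\delta)\log(1/p))$ time.

**Theorem 3.5 (Any length).** Let $n$ be arbitrary, and suppose that $\lambda=n/\varphi(n)=O(\log\log n)$ is given. The guarantees of Theorem 3.3 can be met with $O(\lambda^{7/3}k/\epsilon)$ oblivious samples in time $O(\epsilon^{-1}\mathcal T(\lambda^{7/3}k,\delta))$.

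**Theorem 3.6 (Lower bounds).** Consider randomized algorithms that know $S$ and take at most $m$ samples, possibly adaptively.

1. Fix any $S$ of size $k$. If (3) holds with $\delta=0$ for all $x$, then $m\ge k/(\sqrt\epsilon+\sqrt{k/n})^2$.
2. Let $n$ be a power of two, $k\le n$, $\delta\le\epsilon\le1/4$ and $p\le1/10$. There is a set $S$ of size $k$ such that meeting (2) with probability $1-p$ for every $x$ requires $m=\Omega(\min\{n,\epsilon^{-1}k\log(1/p)\})$.

Part 1 matches Theorem 3.3 up to a factor $1+o(1)$ when $\epsilon\to0$ and $k/\epsilon=o(n)$. Part 2 matches Corollary 3.4, since one can always read all of $x$.

## 4 Technique Overview

The factor $\log(n/\delta)$ in the sample bound of [GSS22] is the price of a filter that is nearly zero on a whole stopband. Since $S$ is known, the filter only has to vanish at $k$ points. The difficulty is to keep such a filter from amplifying the noise.

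**Technique I: a filter with exact zeros.** A random dilation sends each $f\in S$ to a point $z_f$ on the unit circle. We build a polynomial $P$ of degree $O(k)$ that vanishes at all these points, is $O(1)$ on the circle, and has $|P'(z_f)|=\Omega(k)$ for most $f$. For such $f$, the filter $P(z)/((z-z_f)P'(z_f))$ passes $f$, cancels the rest of $S$, and lets little noise through.

**Technique II: a Hölder majorant.** The polynomial $Q$ with only the required zeros can be exponentially large. However, the increments of $\log|Q|$ satisfy the same second-moment bound as a random walk. Hence $\log|Q|$ has a $3/4$-Hölder majorant $H$ that is nearly tight around most of the zeros.

**Technique III: a multiplier.** For every such $H$, we construct a polynomial of degree $O(k)$ whose modulus is $\Theta(e^{-H})$. Its product with $Q$ is $P$. The coefficients of $P$ come from power sums and one power-series exponential, at the cost of a constant number of dense transforms and a lower-order term.

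**Technique IV: iteration and refinement.** The unresolved part of $S$ shrinks doubly exponentially, so $O(\log\log k)$ rounds suffice. We run them at accuracy $\sqrt\epsilon$. The residual is then barely larger than the noise, and a plain average over arithmetic progressions finishes with the optimal constant.

## 5 Preliminary

This section gives notation, facts about polynomial arithmetic, and two properties of random dilations.

### 5.1 Notations

Let $\mathbb T=\mathbb R/\mathbb Z$, $\mathbf e(\theta)=e^{2\pi\mathbf i\theta}$ and $\omega=\mathbf e(1/n)$. We write $\langle\theta\rangle$ for the distance from $\theta$ to $\mathbb Z$, and $\{\theta\}$ for its fractional part. The Fourier transform is $\hat x_f=n^{-1/2}\sum_tx_t\omega^{-ft}$. We work with $c=\hat x/\sqrt n$, so that
$$x_t=\sum_{f\in\mathbb Z_n}c_f\,\omega^{ft}.$$

Put $\lambda=n/\varphi(n)$, which is at most $2$ for powers of two. For an invertible residue $\sigma\in\mathbb Z_n^*$, put $\theta_f=\sigma f/n$ and $z_f=\mathbf e(\theta_f)$. The points $z_f$ are distinct.

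For a polynomial $P$, the norm $\|P\|_\infty$ is the maximum modulus on the unit circle, and $\|P\|_1$ is the sum of the moduli of the coefficients. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

### 5.2 Technical Tools

**Lemma 5.1 (Standard facts).**

1. The product of two polynomials of degree less than $D$ can be computed in $O(D\log^\tau D)$ time. So can $\exp(E)\bmod z^D$ for a power series $E$ with $E(0)=0$ [Bre76].
2. A polynomial of degree less than $d$ can be evaluated at $d$ points, or interpolated from $d$ distinct points, in $O(d\log^2d)$ time [GG13, Ch. 10]. The transposed maps have the same cost [BLS03].
3. (Bernstein's inequality.) $\|P'\|_\infty\le\deg(P)\,\|P\|_\infty$.

The next lemma applies the piecewise approximation idea of [Mor21] on the circle.

**Lemma 5.2.** Given $t_1,\dots,t_m\in[0,1)$, let $V_{j\ell}=\mathbf e(\ell t_j)$ for $0\le \ell<D$. Products with $V$ and $V^\top$ take $O((D+m)\log^2D)$ time. For each integer $b\ge2$, there is a matrix $\tilde V$, entrywise within $2^{-b}$ of $V$, such that products with $\tilde V$ and $\tilde V^\top$ take
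$$O(D\log^\tau D+(D+m)\log^2b)$$
time.

*Proof.* For the exact product, split the points into groups of at most $D$ and use Lemma 5.1. If $b\ge D$, take $\tilde V=V$.

Otherwise let $G$ be the power of two in $[64D,128D)$. One DFT evaluates the input trigonometric polynomial on $\frac1G\mathbb Z$. On each interval $[ib/G,(i+1)b/G)$ that meets $[0,1)$, interpolate the $b$ grid values by an algebraic polynomial, and evaluate it at the $m_i$ given points in that interval. This costs $O((b+m_i)\log^2b)$ per interval and defines $\tilde V$. Transposing each step gives $\tilde V^\top$.

By the Hermite–Genocchi remainder formula, the interpolation error for $\mathbf e(\ell t)$ is at most
$$\frac{(2\pi D)^b(b/G)^b}{b!}\le\Big(\frac{2\pi e}{64}\Big)^b\le2^{-b}.\qquad\square$$

### 5.3 Spectrum permutation

**Lemma 5.3.** Let $\sigma$ be uniform in $\mathbb Z_n^*$, and let $F_\ell=\sum_{f\in S}z_f^\ell$.

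1. If $f\ne f'$ and $\phi(t)\ge0$ is a nonincreasing function of $\langle t\rangle$, then $\mathbb E\,\phi(\theta_f-\theta_{f'})\le\lambda\int_{\mathbb T}\phi$.
2. If $y_1\ge y_2\ge\dots\ge0$, then $\sum_{\ell\ge1}y_\ell\,\mathbb E|F_\ell|^2\le\lambda|S|\sum_{\ell\ge1}y_\ell$.

*Proof.* Every divisor $q$ of $n$ has $q/\varphi(q)\le\lambda$, and $\sigma\bmod q$ is uniform in $\mathbb Z_q^*$.

**Part 1.** Let $q\ge2$ be the reduced denominator of $(f-f')/n$. At most $2tq$ nonzero residues $j$ have $\langle j/q\rangle\le t$. Hence $\Pr[\langle\theta_f-\theta_{f'}\rangle\le t]\le2\lambda t$. Now integrate over the level sets of $\phi$.

**Part 2.** Fix $t\in\mathbb Z_n$ and let $d=\gcd(t,n)$. The equation $\ell\sigma=t$ requires $\gcd(\ell,n)=d$, which holds for at most $N/d$ values $\ell\in[1,N]$. For each of them, the equation has probability $1/\varphi(n/d)\le\lambda d/n$. By Parseval's identity,
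$$\sum_{\ell=1}^N\mathbb E|F_\ell|^2\le\frac{\lambda N}{n}\sum_{t\in\mathbb Z_n}\Big|\sum_{f\in S}\omega^{ft}\Big|^2=\lambda N|S|.$$
Summation by parts gives the claim. $\square$

## 6 Construction of the Filter

In this section, $k\ge1$ is a real number, $|S|\le k$, $\gamma\in(0,1)$, and $\sigma$ is uniform in $\mathbb Z_n^*$. Let $C_1\ge1$ be the absolute constant chosen in Lemma 6.5. We set the following parameters:

- $K$ is the least power of two with $K\ge128\lambda k/\gamma^2$;
- $A=C_1\sqrt\lambda/\gamma$;
- $M$ is the least power of two with $M\ge(24A)^{4/3}K$;
- $D=6M$.

These choices give
$$D=\Theta(\lambda^{5/3}\gamma^{-10/3}k),\qquad \lambda kD/K^2=O((\lambda\gamma)^{2/3}). \tag{4}$$

### 6.1 Multiplier polynomial

**Lemma 6.1.** Suppose that $H:\mathbb T\to\mathbb R$ satisfies
$$|H(\theta)-H(\theta')|\le(M\langle\theta-\theta'\rangle)^{3/4}. \tag{5}$$
Let $H_m=H(m/M)$ for $m\in\mathbb Z_M$, and let $\bar H$ be the mean of these values. From them one can compute, in $O(M\log^\tau M)$ time, integers $q_m\ge0$ with sum $5M$ such that
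$$R(z)=\prod_{m\in\mathbb Z_M}\big(1-e^{-1/M}\mathbf e(-m/M)z\big)^{q_m}$$
satisfies $\big|\log|R(\mathbf e(\theta))|+H(\theta)-\bar H\big|\le C_0$ for all $\theta$. Here $C_0$ is an absolute constant.

*Proof.* Let $\chi(t)=\log|1-e^{-1/M}\mathbf e(t)|$. It has mean zero, and its Fourier coefficient at $\ell\ne0$ is $-e^{-|\ell|/M}/(2|\ell|)$. We have $\log|R(\mathbf e(\theta))|=\sum_mq_m\chi(\theta-m/M)$. We first find real weights and then round them.

**Part 1: real weights.** One cyclic convolution computes
$$w_m=\sum_{d=1}^{M-1}\frac{H_m-H_{m+d}}{M^2\sin^2(\pi d/M)}.$$
These weights sum to zero. By (5) and $M\sin(\pi d/M)\ge2\min\{d,M-d\}$,
$$|w_m|\le\tfrac12\sum_{d\ge1}d^{-5/4}\le\tfrac52.$$

Write $\tilde H(\ell)=\frac1M\sum_mH_m\mathbf e(-\ell m/M)$, and define $\tilde w$ in the same way. For $0\le j<M$, Parseval's identity for an interval of $j$ points in $\mathbb Z_M$ gives
$$\sum_{d=1}^{M-1}\frac{\sin^2(\pi jd/M)}{\sin^2(\pi d/M)}=j(M-j).$$
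Therefore $\tilde w(\ell)=2\{\ell/M\}(1-\{\ell/M\})\tilde H(\ell)$. Define
$$\psi(\xi)=e^{-|\xi|}\frac{\{\xi\}(1-\{\xi\})}{|\xi|},\qquad\psi(0)=1,\qquad\Psi(t)=\frac1M\sum_{\ell\in\mathbb Z}\psi(\ell/M)\,\mathbf e(\ell t).$$
Then
$$\sum_mw_m\chi(\theta-m/M)=\bar H-\sum_mH_m\Psi(\theta-m/M), \tag{6}$$
because both sides have mean zero and have Fourier coefficient $-\psi(\ell/M)\tilde H(\ell)$ at each $\ell\ne0$.

The function $\psi$ is continuous, equals $e^{-|\xi|}(1-|\xi|)$ on $[-1,1]$, and is smooth between integers. Its values, its second derivative and the jumps of $\psi'$ are all $O(e^{-|\xi|})$. Two integrations by parts show that its Fourier transform at $y$ is $O(1/(1+y^2))$. Poisson summation then gives
$$|\Psi(t)|\le\frac{C}{1+(M\langle t\rangle)^2}.$$
Since $\psi$ vanishes at the nonzero integers, we also have $\sum_m\Psi(\theta-m/M)=1$. Together with (5), these two facts yield
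$$\Big|\sum_mH_m\Psi(\theta-m/M)-H(\theta)\Big|\le C\sum_{d\ge0}\frac{(1+d)^{3/4}}{1+d^2}=O(1). \tag{7}$$

**Part 2: rounding.** Let $\nabla^2W_m=W_{m+1}-2W_m+W_{m-1}$. Since $\sum_mw_m=0$, prefix sums give a solution of $\nabla^2W=w$ on $\mathbb Z_M$ with $|W_m|=O(M^2)$. Put
$$q_m=5+\nabla^2\lfloor W\rfloor_m=5+w_m-\nabla^2\{W\}_m.$$
These are integers with sum $5M$, and $q_m\ge5-\frac52-2>0$.

The constant $5$ contributes $5\log|1-e^{-1}\mathbf e(M\theta)|=O(1)$ to $\log|R|$. The term $w$ contributes $\bar H-H(\theta)+O(1)$, by (6) and (7). For the last term,
$$\Big|\sum_m\nabla^2\{W\}_m\,\chi(\theta-\tfrac mM)\Big|\le\sum_m\big|\nabla^2\chi(\theta-\tfrac mM)\big|\le\frac1M\int_{\mathbb T}|\chi''|\le2\pi^2.$$
The first step is summation by parts. The second step writes each second difference as the integral of $\chi''$ against a tent of height $1/M$, and these tents sum to the constant $1/M$. The third step uses $|\chi''(t)|\le4\pi^2e^{-1/M}|1-e^{-1/M}\mathbf e(t)|^{-2}$, whose integral is $2\pi^2/\sinh(1/M)$. $\square$

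### 6.2 Smoothed potential

Let $s(t)=2|\sin\pi t|$, and define
$$Q(z)=\prod_{f\in S}(1-\bar z_fz),\qquad L(\theta)=\log|Q(\mathbf e(\theta))|=\sum_{f\in S}\log s(\theta-\theta_f).$$
We replace $L$ by an upper bound that is easy to compute. Put
$$\alpha=\frac{8\pi}K,\qquad h=\sqrt{s^2+\alpha^2},\qquad g=\log h,\qquad\Delta=g-\log s.$$
The function $\Delta(t)$ is nonnegative and decreasing in $\langle t\rangle$.

Define $\rho\in(0,1)$ by $\rho^{-1/2}-\rho^{1/2}=\alpha$. Then $h(t)=\rho^{-1/2}|1-\rho\,\mathbf e(t)|$ and $\log(1/\rho)\le\alpha$. It follows that
$$|g''|\le\frac{4\pi^2}{h^2},\qquad\int_{\mathbb T}\Delta\le\frac\alpha2,\qquad0\le\hat\Delta(\ell)=\frac{1-\rho^{|\ell|}}{2|\ell|}\le\frac12\min\Big\{\alpha,\frac1{|\ell|}\Big\}\quad(\ell\ne0). \tag{8}$$

A *cell* is an arc $[m/K,(m+1)/K]$. Let $u(\theta,\theta')$ be the bilinear interpolation of $g(\theta-\theta')$ from the endpoints of the cells containing $\theta$ and $\theta'$. Set
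$$U(\theta)=\sum_{f\in S}u(\theta,\theta_f).$$
This function is continuous, and it is linear on each cell. To compute its grid values, split a unit mass at each $\theta_f$ linearly between the two endpoints of its cell, and convolve with the grid values of $g$. This takes $O(K\log^\tau K)$ time.

**Lemma 6.2.**

1. For $\theta\ne\theta'$, we have $0\le u(\theta,\theta')-\log s(\theta-\theta')\le2\Delta(\theta-\theta')$. Also $u(\theta,\theta)\le\log(30/K)$.
2. For every integer $d\ge1$,
$$\mathbb E_\sigma\ \frac1K\sum_{m\in\mathbb Z_K}\Big|U\Big(\frac{m+d}K\Big)-U\Big(\frac mK\Big)\Big|^2\le\frac{C\lambda kd}K.$$

*Proof.* **Part 1.** Let $t=\theta-\theta'$. Then $u(\theta,\theta')=\mathbb E\,g(t+\xi)$ for a mean-zero random variable $\xi$ with $|\xi|\le2/K$. The function $h$ is $2\pi$-Lipschitz and at least $\alpha$, so it stays at least $h(t)/2$ within distance $2/K$ of $t$. Hence
$$|u(\theta,\theta')-g(t)|\le\frac12\cdot\frac4{K^2}\cdot\frac{16\pi^2}{h(t)^2}=\frac{\alpha^2}{2h(t)^2}\le\Delta(t),$$
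where the first step is Taylor's theorem with (8), and the last step uses $\Delta=-\frac12\log(1-\alpha^2/h^2)$. This proves the first claim. The second holds because $h(\xi)\le\sqrt{80}\,\pi/K<30/K$ for $|\xi|\le2/K$.

**Part 2.** Parseval's identity gives
$$\|L(\cdot+d/K)-L\|_{L^2}^2\le2\sum_{\ell\ge1}|F_\ell|^2\min\{\pi d/K,1/\ell\}^2.$$
By Part 1, $0\le U-L\le2\sum_f\Delta(\cdot-\theta_f)$. So (8) gives
$$\|U-L\|_{L^2}^2\le\alpha^2k^2+2\sum_{\ell\ge1}|F_\ell|^2\min\{\alpha,1/\ell\}^2.$$
We have $\sum_{\ell\ge1}\min\{y,1/\ell\}^2\le2y$ and $\alpha k\le1$. By Lemma 5.3, the two expectations are $O(\lambda kd/K)$ and $O(\lambda k/K)$.

Therefore $Y=U(\cdot+d/K)-U$ has $\mathbb E\|Y\|_{L^2}^2=O(\lambda kd/K)$. Since $Y$ is linear on each cell, $\frac1K\sum_mY(m/K)^2\le3\|Y\|_{L^2}^2$. $\square$

### 6.3 Large arcs and crowded frequencies

Choose $o\in\mathbb Z_K$ uniformly and independently of $\sigma$. For $\ell\in\{2,4,\dots,K\}$, the *dyadic arcs* of size $|I|=\ell$ are
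$$I=\Big[\frac{o+j\ell}K,\frac{o+(j+1)\ell}K\Big],\qquad 0\le j<K/\ell.$$
Let $\Lambda_I$ be the tent function on $I$ with height $1$ at the midpoint. Let $a_I$ be the value of $U$ at the midpoint minus the average of its values at the endpoints. The Faber–Schauder expansion of $U$ is
$$U=U(o/K)+\sum_Ia_I\Lambda_I.$$

**Definition 6.3 (Large, crowded, good).**

- An arc $I$ is *large* if $|a_I|>A|I|^{3/4}$. Its radius is then $r_I=|I|^{1/3}(|a_I|/A)^{4/3}$.
- A frequency $f\in S$ is *crowded* if $\sum_{f'\in S\setminus\{f\}}\Delta(\theta_f-\theta_{f'})>1/2$.
- A frequency $f\in S$ is *good* if it is not crowded and $\operatorname{dist}(\theta_f,I)>r_I/K$ for every large arc $I$.

For a large arc, the definition gives
$$|I|\le r_I\le A^{-2}|I|^{-1/6}a_I^2. \tag{9}$$
Let $U_0$ be the expansion of $U$ with the large arcs omitted. Define
$$\phi_I(\theta)=6A\Big(r_I^{3/4}-\big(K\operatorname{dist}(\theta,I)\big)^{3/4}\Big)_+,\qquad H=U_0+\max_{I\text{ large}}\phi_I,$$
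where an empty maximum is zero.

**Lemma 6.4.** The function $H$ satisfies (5) and $H\ge L$. Every good $f$ satisfies
$$H(\theta_f)\le\log|Q'(z_f)|+\log(30e/K).$$

*Proof.* **Regularity.** Let $d=K\langle\theta-\theta'\rangle$. The terms of size $\ell$ in $U_0$ sum to a function that is bounded by $A\ell^{3/4}$ and has slope at most $2A\ell^{-1/4}$ per cell. Summing two geometric series,
$$|U_0(\theta)-U_0(\theta')|\le\sum_{\ell=2,4,\dots}2A\min\{\ell^{3/4},d\ell^{-1/4}\}\le18Ad^{3/4}.$$
Each $\phi_I$ changes by at most $6Ad^{3/4}$, and so does their maximum. The choice of $M$ now gives (5).

**Majorization.** At any point, at most one tent of each size is nonzero. Let $I$ range over the large arcs with $\Lambda_I(\theta)>0$. Then
$$U(\theta)-U_0(\theta)\le\sum_IAr_I^{3/4}|I|^{-1/4}\le6A\max_Ir_I^{3/4}\le H(\theta)-U_0(\theta),$$
where the first step is the definition of $r_I$, the second step uses $\sum_{j\ge1}2^{-j/4}<6$, and the third step uses $\theta\in I$. With Lemma 6.2, we get $H\ge U\ge L$.

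**Good frequencies.** If $f$ is good, then $\Lambda_I(\theta_f)=\phi_I(\theta_f)=0$ for every large $I$. Since $f$ is not crowded, Lemma 6.2 gives
$$H(\theta_f)=U(\theta_f)\le\log(30/K)+1+\sum_{f'\in S\setminus\{f\}}\log s(\theta_f-\theta_{f'}).$$
The last sum equals $\log|Q'(z_f)|$. $\square$

**Lemma 6.5.** If $C_1$ is large enough, then with probability at least $1-\gamma$ over $(\sigma,o)$, we have $\sum_{I\text{ large}}r_I\le\gamma k/4$ and all but at most $\gamma k$ elements of $S$ are good.

*Proof.* **Crowding.** By Lemma 5.3 and (8), the sum that defines crowding has expectation at most $\lambda k\alpha/2\le\gamma^2/8$. So each $f$ is crowded with probability at most $\gamma^2/4$. By Markov's inequality, with probability at least $1-\gamma/2$ there are at most $\gamma k/2$ crowded frequencies.

**Large arcs.** The coefficient $a_I$ is half the difference of two increments of $U$, each over $|I|/2$ cells. Since $o$ is uniform, Lemma 6.2 gives $\mathbb E\,a_I^2\le C\lambda k|I|/K$. There are $K/\ell$ arcs of size $\ell$, so (9) gives
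$$\mathbb E\sum_{I\text{ large}}r_I\le\frac{C\lambda k}{A^2}\sum_{\ell=2,4,\dots}\ell^{-1/6}\le\frac{\gamma^2k}8$$
for $C_1$ large enough. Thus $\sum r_I\le\gamma k/4$ with probability at least $1-\gamma/2$.

**Counting.** Suppose that both events hold. If $\langle t\rangle\le2/K$, then $\Delta(t)\ge\frac12\log5>\frac12$. So the points $\theta_f$ of uncrowded frequencies are more than two cells apart.

The neighborhood of a large arc in Definition 6.3 is at most $3r_I$ cells long. It therefore contains at most $3r_I/2+1\le2r_I$ such points. In total, at most $\gamma k/2+2\sum r_I\le\gamma k$ frequencies are not good. $\square$

### 6.4 The filter

Apply Lemma 6.1 to $H$, and define
$$P=e^{-\bar H}QR,\qquad\kappa=e^{-C_0}/(90e).$$
Then $\deg P\le k+5M<D$. By Lemmas 6.1 and 6.4,
$$\|P\|_\infty\le e^{C_0},\qquad P(z_f)=0\ \text{ for } f\in S,\qquad|P'(z_f)|\ge3\kappa K\ \text{ for good } f. \tag{10}$$

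**Lemma 6.6 (BuildFilter).** Let $b\ge C\log D$ be an integer, for a large enough $C$. There is a procedure that does not read $x$, runs in time $O(D\log^\tau D+D\log^2b)$, and aborts with probability at most $\gamma$. If it does not abort, it returns:

1. a set $T\subseteq S$ with $|S\setminus T|\le\gamma k$ and $|P'(z_f)|\ge\kappa K$ for all $f\in T$;
2. the coefficients of $P$ and the values $P'(z_f)$ for $f\in S$, each with error at most $2^{-b}D^{O(1)}$.

The same can be done with zero error in time $O(D\log^2D)$.

*Proof.* Compute the grid values of $U$ and all the $a_I$. Abort if $\sum r_I>\gamma k/4$. Otherwise compute the values $H(m/M)$. This takes $O(M)$ time, because $U_0$ follows by midpoint recursion and $\phi_I$ is nonzero at only $O(r_IM/K)$ of these points. Then compute the $q_m$ of Lemma 6.1.

As formal power series,
$$QR=\exp\Big(-\sum_{\ell\ge1}\frac{z^\ell}\ell\Big(\overline{F_\ell}+e^{-\ell/M}\sum_mq_m\mathbf e(-\ell m/M)\Big)\Big).$$
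One DFT gives all the inner sums exactly. Lemma 5.2, applied to the all-ones vector, gives each $F_\ell$ with $\ell<D$ up to error $k2^{-b}$.

Taking the exponential by Lemma 5.1 and scaling by $e^{-\bar H}$, we obtain $\tilde P=P\exp(E)\bmod z^D$ for a polynomial $E$ with $\|E\|_1\le D^22^{-b}\le1$. Since $\|P\|_1\le De^{C_0}$,
$$\|\tilde P-P\|_1\le\|P\|_1\big(e^{\|E\|_1}-1\big)\le2^{-b}D^{O(1)}.$$

Evaluating $\tilde P'$ by Lemma 5.2 gives each $P'(z_f)$ with error $2^{-b}D^{O(1)}\le\kappa K$. Let $T$ consist of the frequencies whose computed value has modulus at least $2\kappa K$. Abort if $|S\setminus T|>\gamma k$. By (10), $T$ contains every good frequency, so Lemma 6.5 bounds the probability of aborting.

For the exact version, use the exact products of Lemma 5.2. $\square$

## 7 Analysis of the Fourier Set Query Algorithm

We analyze one round in Section 7.1 and all rounds in Section 7.2. Section 7.3 treats the final refinement and the numerical error. Section 7.4 proves the upper bounds.

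For $P=\sum_jP_jz^j$ and $y\in\mathbb C^D$, define
$$N_y(z)=\sum_{j\ge0}z^j\sum_{t=0}^{D-1}P_{j+t+1}\,y_t.$$
Its coefficients come from one polynomial multiplication.

**Algorithm 1.** FourierSetQuery$(x,S,\epsilon,\delta)$

For a vector $v$ supported on $S$, let Residual$(v,\sigma,a,m)$ return
$$y_t=x_{a+\sigma t}-\sum_{f\in S}v_f\,\omega^{fa}z_f^t,\qquad0\le t<m.$$
All random choices below are uniform and independent.

1. Set $\mu=\sqrt\epsilon$ and $J=\lceil C_2\lambda^{2/3}/\mu\rceil$, where $C_2$ is a large constant. Set $v=0$, $S_1=S$, $k_1=k$ and $\gamma_1=1/256$.
2. For $i=1,2,\dots$, as long as $k_i\ge1$:
   - Draw $\sigma\in\mathbb Z_n^*$. Run BuildFilter on $S_i$ with parameters $k_i,\gamma_i$, and abort if it aborts. Let $P$, $T_i$ and $D_i$ be its polynomial, set and degree bound.
   - Repeat $J$ times: draw $a\in\mathbb Z_n$, let $y=\text{Residual}(v,\sigma,a,D_i)$, and compute $\omega^{-fa}N_y(z_f)/P'(z_f)$ for all $f\in T_i$.
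   - Let $w$ be the average of these $J$ vectors, and set $v\leftarrow v+w$.
   - Set $S_{i+1}=S_i\setminus T_i$, $k_{i+1}=\gamma_ik_i$ and $\gamma_{i+1}=\gamma_i^{5/4}$.
3. Let $B$ be the power of two in $[k,2k)$, and let $J'=\lceil(1+\mu)k/(\epsilon B)\rceil$.
   - Repeat $J'$ times: draw $\sigma\in\mathbb Z_n^*$ and $a\in\mathbb Z_n$, let $y=\text{Residual}(v,\sigma,a,B)$, and compute $\frac1B\,\omega^{-fa}\sum_{t<B}y_t\bar z_f^{\,t}$ for all $f\in S$.
   - Add the average of these $J'$ vectors to $v$.
4. Return $x'=\sqrt n\,v$.

All evaluations at the points $z_f$ or $\bar z_f$, and all calls to Residual, use Lemma 5.2. For $\delta>0$ they use the precision $b$ of Lemma 7.4, and for $\delta=0$ they are exact.

The sets $T_i$ and the abort event depend only on $S$ and on the pairs $(\sigma,o)$ drawn in Step 2. The *ideal run* uses the same random choices and the same sets $T_i$, but computes all estimates and residuals exactly. Lemmas 7.1–7.3 concern the ideal run.

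### 7.1 Iterative loop analysis

**Lemma 7.1.** Condition on the history before round $i$, and let $r=c-v$ at that time. Let $\mathcal E$ be the event that round $i$ does not abort. Then
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|w-r_{T_i}\|_2^2\big]\le\frac{C(\lambda\gamma_i)^{2/3}}J\,\|r_{\bar S_i}\|_2^2.$$

*Proof.* Write $K$ and $D$ for the parameters of this round. The residual samples are $y_t=\sum_{f'}r_{f'}\omega^{f'a}z_{f'}^t$.

For a geometric sequence $y_t=\zeta^t$, we have $N_y(z)=(P(\zeta)-P(z))/(\zeta-z)$, which equals $P'(z)$ at $\zeta=z$. Since $P$ vanishes at the points of $S_i$, the error of one estimate at $f\in T_i$ is
$$\sum_{f'\notin S_i}r_{f'}\,\omega^{(f'-f)a}\,G_f(z_{f'}),\qquad\text{where }\ G_f(z)=\frac{P(z)}{(z-z_f)P'(z_f)}.$$
As functions of $a$, the characters in this sum are orthonormal and have mean zero.

By (10) and Bernstein's inequality, $|P(\mathbf e(\theta))|\le e^{C_0}\min\{1,2\pi D\langle\theta-\theta_f\rangle\}$. Also $|\mathbf e(\theta)-z_f|\ge4\langle\theta-\theta_f\rangle$ and $|P'(z_f)|\ge\kappa K$. Hence
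$$|G_f(\mathbf e(\theta))|\le\frac CK\min\Big\{D,\frac1{\langle\theta-\theta_f\rangle}\Big\}. \tag{11}$$
We obtain
$$\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal E}\|w-r_{T_i}\|_2^2\big]
&=\frac1J\sum_{f'\notin S_i}|r_{f'}|^2\ \mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{f\in T_i}|G_f(z_{f'})|^2\Big]\\
&\le\frac C{JK^2}\sum_{f'\notin S_i}|r_{f'}|^2\sum_{f\in S_i}\mathbb E\min\Big\{D,\frac1{\langle\theta_{f'}-\theta_f\rangle}\Big\}^2\\
&\le\frac{C\lambda k_iD}{JK^2}\,\|r_{\bar S_i}\|_2^2,
\end{aligned}$$
where the first step averages over the $J$ independent shifts, the second step uses (11) and $T_i\subseteq S_i$, and the third step uses Lemma 5.3 with $\int_{\mathbb T}\min\{D,1/\langle t\rangle\}^2dt\le4D$. Now apply (4). $\square$

### 7.2 Induction over the rounds

Let $\eta=\|c_{\bar S}\|_2$, and let $i^*$ be the number of indices $i$ with $k_i\ge1$.

**Lemma 7.2.** We have $i^*=O(\log\log k)$ and $\sum_iD_i=O(\lambda^{5/3}k)$. Step 2 aborts with probability at most $1/100$. Conditioned on not aborting, it ends with $\mathbb E\|c_S-v\|_2^2\le\mu\eta^2$.

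*Proof.* **Part 1: sizes.** We have $k_{i+1}\le\gamma_ik$ and $\gamma_i=256^{-(5/4)^{i-1}}$, which bounds $i^*$. Moreover
$$\frac{k_{i+1}\gamma_{i+1}^{-10/3}}{k_i\gamma_i^{-10/3}}=\gamma_i^{1/6}<\frac12,$$
so (4) bounds $\sum_iD_i$.

Until the algorithm aborts, Lemma 6.6 maintains $|S_i|\le k_i$. The abort probability is at most $\sum_i\gamma_i\le\frac43\cdot\frac1{256}<\frac1{100}$. If there is no abort, then $|S_{i^*+1}|<1$, so $S_{i^*+1}$ is empty.

**Part 2: error.** Let $r^{(i)}$ be the value of $c-v$ before round $i$. Let $\mathcal G_i$ be the event that no earlier round aborted, and put
$$E_i=\mathbb E\big[\mathbf 1_{\mathcal G_i}\|r^{(i)}_{S\setminus S_i}\|_2^2\big].$$
Then $E_1=0$. Round $i$ changes only the coordinates in $T_i$, and $\|r^{(i)}_{\bar S_i}\|_2^2=\eta^2+\|r^{(i)}_{S\setminus S_i}\|_2^2$. So Lemma 7.1 gives
$$E_{i+1}+\eta^2\le(1+\beta_i)(E_i+\eta^2),\qquad\beta_i=C(\lambda\gamma_i)^{2/3}/J.$$
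For $C_2$ large enough, $\sum_i\beta_i\le\mu/4$. Hence $E_{i^*+1}\le(e^{\mu/4}-1)\eta^2\le\mu\eta^2/2$. Divide by $\Pr[\mathcal G_{i^*+1}]\ge0.99$. $\square$

### 7.3 Refinement and precision

**Lemma 7.3.** Let $n$ be a power of two, and fix the value $r=c-v$ before Step 3. After Step 3,
$$\mathbb E\|c_S-v\|_2^2\le\frac k{BJ'}\,\|r\|_2^2.$$

*Proof.* The error of one estimate of $r_f$ is
$$\sum_{f'\ne f}r_{f'}\,\omega^{(f'-f)a}\,\Phi(f'-f),\qquad\text{where }\ \Phi(d)=\frac1B\sum_{t<B}\omega^{d\sigma t}.$$
It has mean zero and variance $\sum_{f'\ne f}|r_{f'}|^2\,\mathbb E_\sigma|\Phi(f'-f)|^2$.

Let $q\ge2$ be the order of $d\ne0$ in $\mathbb Z_n$. If $q\le B$, then $q$ divides $B$ and $\Phi(d)=0$.

Otherwise $q\ge2B$. For $0<|\ell|<B$, the number $\omega^{d\sigma\ell}$ is then a uniformly random primitive $2^j$-th root of unity for some $j\ge2$, so it has mean zero. Expanding the square gives $\mathbb E|\Phi(d)|^2=1/B$.

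Each estimate thus has variance at most $\|r\|_2^2/B$. Average the $J'$ independent estimates and sum over $f\in S$. $\square$

**Lemma 7.4.** Let $\delta>0$, $Z=\max_iD_i$ and $b=\lceil C(\log(1/\delta)+i^*\log Z)\rceil$, for a large enough $C$. Let $\tilde v$ and $v$ be the vectors of the real and the ideal run, after Step 2 or after Step 3. Conditioned on not aborting,
$$\big(\mathbb E\|\tilde v-v\|_2^2\big)^{1/2}\le\tfrac\delta3\|c\|_2.$$

*Proof.* There are at most $i^*+1$ updates. Each has the form
$$v\leftarrow v+\operatorname{avg}_j\,\mathcal A_j\big(x^{(j)}-\mathcal V_jv\big),$$
where $x^{(j)}$ is the vector of samples in repetition $j$, and all dimensions are at most $Z$. The real run uses perturbed matrices $\tilde{\mathcal A}_j$ and $\tilde{\mathcal V}_j$.

For $f\in T_i$, both the exact and the computed value of $P'(z_f)$ have modulus at least $\kappa$. So by (10) and Lemmas 5.2 and 6.6, there is $\Gamma=Z^{O(1)}$ such that all four matrices have norm at most $\Gamma$, and both perturbations have norm at most $2^{-b}\Gamma$.

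Let $X$ be the sum over all updates of $\operatorname{avg}_j\|x^{(j)}\|_2$. One update gives
$$\begin{aligned}
\|v_{\rm new}\|_2&\le(1+\Gamma^2)\|v\|_2+\Gamma X,\\
\|\tilde v_{\rm new}-v_{\rm new}\|_2&\le(1+\Gamma^2)\|\tilde v-v\|_2+2^{-b}\big(\Gamma X+2\Gamma^2\|v\|_2\big).
\end{aligned}$$
By induction, $\|\tilde v-v\|_2\le2^{-b}Z^{O(i^*)}X$ throughout.

The shifts are independent of the abort event, so each sample has conditional second moment $\|c\|_2^2$. By Minkowski's inequality, $(\mathbb EX^2)^{1/2}\le(i^*+1)\sqrt Z\,\|c\|_2$. The choice of $b$ finishes the proof. $\square$

### 7.4 Main result

*Proof of Theorem 3.3.* Here $\lambda\le2$, so $J=O(\epsilon^{-1/2})$ and $Z=O(k)$.

**Sample complexity.** By Lemma 7.2, the number of samples is at most
$$J\sum_iD_i+BJ'\le O(k/\sqrt\epsilon)+(1+\sqrt\epsilon)k/\epsilon+2k=(1+O(\sqrt\epsilon))\,k/\epsilon.$$
The numbers $i^*$, $D_i$, $J$, $B$ and $J'$ depend only on $n$, $k$ and $\epsilon$. Hence the sampling is oblivious.

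**Time complexity.** Suppose first that $\delta>0$. By Lemmas 5.1, 5.2 and 6.6, round $i$ takes time
$$O\big(J\,(D_i\log^\tau Z+(D_i+k)\log^2b)\big).$$
The term $k\log^2b$ pays for subtracting all earlier estimates. We have $i^*=O(\log\log k)$ and $\log b=O(\log\log Z+\log\log(1/\delta))$. Summing over the rounds, Step 2 takes time
$$O\big(JZ(\log^\tau Z+\log^2b\,\log\log Z)\big)=O(J\,\mathcal T(Z,\delta)). \tag{12}$$
For $\delta=0$, the same bound holds with $\log^2Z$ in place of $\log^2b$. Step 3 consists of $O(1/\epsilon)$ repetitions, each of cost $O(\mathcal T(k,\delta))$.

**Final error.** Condition on not aborting. In the ideal run, Lemma 7.2 gives $\mathbb E\|c-v\|_2^2\le(1+\mu)\eta^2$ before Step 3. By Lemma 7.3 and the choice of $J'$, the final vector has $\mathbb E\|c_S-v\|_2^2\le\epsilon\eta^2$. This settles the case $\delta=0$. For $\delta>0$,
$$\mathbb E\|c_S-\tilde v\|_2^2\le\Big(\sqrt\epsilon\,\eta+\frac\delta3\|c\|_2\Big)^2\le\epsilon\eta^2+\delta\|c\|_2^2,$$
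where the first step uses Lemma 7.4 and the second step uses $\eta\le\|c\|_2$. Multiplying by $n$ gives (3).

**Success probability.** Run the algorithm with $\epsilon/12$ and $\delta/12$. By Lemma 7.2 and Markov's inequality, it aborts or violates (2) with probability at most $1/100+1/12<1/10$. $\square$

*Proof of Corollary 3.4.* Let $\mathcal R$ be the right side of (2). Make an odd number $N=O(\log(1/p))$ of independent runs with $\epsilon/48$ and $\delta/48$, and let an aborted run output zero.

Call a run *accurate* if its squared error is at most $\mathcal R/4$. Each run is accurate with probability at least $9/10$. By Hoeffding's inequality, at least $3N/4$ runs are accurate with probability at least $1-p$.

Output the coordinatewise median of the real and imaginary parts, which takes $O(kN)$ time. In each real coordinate, at least $N/2$ runs err at least as much as the median, and at least $N/4$ of those are accurate. Summing over the coordinates gives $\frac N4\|(x'-\hat x)_S\|_2^2\le N\cdot\mathcal R/4$. $\square$

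*Proof of Theorem 3.5.* Set $\mu=\epsilon$ and omit Step 3. Lemmas 7.1, 7.2 and 7.4 hold for every $n$, and they give (3) as above. The number of samples is $J\sum_iD_i=O(\lambda^{7/3}k/\epsilon)$. The time bound follows from (12), because $\mathcal T(k,\delta)/k$ is nondecreasing in $k$. $\square$

## 8 Lower Bounds

*Proof of Theorem 3.6.*

**Part 1.** Let
$$x_t=\sum_{f\in S}\zeta_f\,\omega^{ft}+\nu_t,$$
where the $\zeta_f$ and $\nu_t$ are independent centered complex Gaussians of variances $\Sigma$ and $1$. Then $\mathbb E\|c_{\bar S}\|_2^2\le1$ and $\mathbb E\|c_S-\zeta\|_2^2=k/n$. By (3) and Minkowski's inequality, $x'/\sqrt n$ estimates $\zeta$ with mean squared error at most $(\sqrt\epsilon+\sqrt{k/n})^2$.

Fix the algorithm's coins. Let $V=(\omega^{ft})$, with one row for each distinct position $t$ read and one column for each $f\in S$. Each position is determined by the earlier answers. So given the transcript, $\zeta$ is Gaussian with covariance $(\Sigma^{-1}\mathrm{Id}+V^*V)^{-1}$.

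The matrix being inverted has trace at most $k(m+1/\Sigma)$. By the inequality between the arithmetic and harmonic means, the covariance has trace at least $k/(m+1/\Sigma)$. No estimator of $\zeta$ has smaller mean squared error. Letting $\Sigma\to\infty$ proves the claim.

Conditioning the coins on an event that does not depend on $x$ gives another randomized algorithm. So the bound also covers the conditional guarantee of Theorem 3.3.

**Part 2.** Let $k'$ be the power of two in $(k/2,k]$, and let $N=n/k'$. Choose $S$ to contain the $k'$ multiples of $N$ in $\mathbb Z_n$. Put $d=\lfloor2\epsilon N\rfloor+1\le N$. Pick a uniformly random residue class modulo $k'$, and let $x$ be the indicator of a uniformly random $d$-element subset of that class.

Every multiple $f$ of $N$ has $|\hat x_f|^2=d^2/n$. Hence
$$\|\hat x_S\|_2^2\ge d^2/N>2\epsilon d\ge\epsilon\|\hat x_{\bar S}\|_2^2+\delta\|\hat x\|_2^2.$$
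So the output zero is wrong for $x$, while it is the only correct output for the zero signal.

We may assume that $m\le n/8$. With probability at least $9/10$, the coins make the algorithm output zero on the zero signal. Fix such coins, and consider the positions read on that signal. At least half of the classes contain at most $2m/k'\le N/4$ of them. If the chosen class is one of these and contains $m'$ positions, then the support of $x$ avoids them with probability
$$\prod_{j=0}^{d-1}\Big(1-\frac{m'}{N-j}\Big)\ge\Big(1-\frac{2m'}N\Big)^d\ge e^{-4m'd/N}\ge e^{-8md/n},$$
where the first step uses $d-1\le N/2$, the second step uses $m'\le N/4$, and the third step uses $m'\le2m/k'$.

On this event the algorithm sees only zeros and fails. Therefore $p\ge0.45\,e^{-8md/n}$, that is,
$$m\ge\frac n{8d}\log\frac{0.45}p.$$
Since $d/n\le4\epsilon/k+1/n$ and $p\le1/10$, the claim follows. $\square$

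## 9 Conclusion

We have replaced the flat filters of earlier Fourier set query algorithms by a filter that vanishes exactly on the query set. For power-of-two lengths, this gives $O(k/\epsilon)$ oblivious samples together with $O(\epsilon^{-1}k(\log^\tau k+(\log\log(1/\delta))^3))$ time. The sample bound has the optimal leading constant for expected error, and its dependence on the failure probability is also optimal.

The hidden constants are large, and the analysis assumes exact arithmetic. It remains open to remove the factor $(n/\varphi(n))^{7/3}$ for general lengths and to obtain the same bounds in higher dimensions.
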